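# A Converse Convergence Theorem for Fuzzy c-Means and Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for fuzzy clustering rest on an objective function, yet many variants of fuzzy c-means (FCM) are specified only by their membership functions. We show that the objective function cannot be dispensed with. We consider iterations that move each of $c\ge3$ prototypes to a weighted mean of the data. The weights are smooth, symmetric, scale-invariant and monotone functions of the distances that discriminate sharply enough between near and far prototypes. Such an iteration terminates on every data set, for every threshold, if and only if it is the alternating optimization of an objective function. This property can be read off from the first derivatives of the weights. When it fails, the prototypes oscillate forever for an open set of data sets and initializations. As a consequence, FCM is the only convergent algorithm in this class whose weights are dual to a dissimilarity in the sense of Höppner and Klawonn, and the exponent in its prototype update is forced.

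**Keywords:** fuzzy clustering, fuzzy c-means, alternating cluster estimation, convergence, objective function, limit cycle

## 1 Introduction

The FCM algorithm of Dunn [4] and Bezdek [1] describes data $x_1,\dots,x_n\in\mathbb R^{\mathrm{DIM}}$ by prototypes $\mathbf p=(p_1,\dots,p_c)$. A datum with squared distances $d=(d_1,\dots,d_c)$ to the prototypes receives the memberships

$$u_i(d)=\frac{d_i^{-1/(m-1)}}{\sum_{k=1}^c d_k^{-1/(m-1)}},\tag{1}$$

where $m>1$ is the fuzzifier. Each prototype then moves to the mean of the data weighted by $u_i^m$. These steps are repeated until the prototypes change by less than a threshold. The procedure stops because it is the alternating optimization (AO) of an objective function [1, 2].

Later results cover much more than FCM. They use reformulated criteria [6, 8, 11], nonlinear means and majorization [14, 15], or more general distances [9, 13]. All of them start from an objective function and deduce descent or convergence.

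Algorithms are often designed without one. In the alternating cluster estimation of Runkler and Bezdek [12], the user chooses the membership and prototype functions directly. Intuitionistic variants of FCM [3] adjust the memberships before the prototypes are updated. Höppner and Klawonn [9] derive memberships from duality and scale invariance, independently of any objective function. They still need the objective function for their convergence proofs, and they find no other motivation for the fuzzifier. This leaves a basic question: *which membership functions give an algorithm that always converges?*

We answer it for a large class of scale-invariant rules. Either the rule has an objective function, or it oscillates forever on some data set, and the oscillation survives small changes of the data and the initialization. To our knowledge, no converse of this kind was known.

The closest earlier results concern the existence of an objective function. Erwin, Obermayer and Schulten [5] showed that self-organizing maps have no energy function in general. In demand theory, Hurwicz and Richter [10] related the symmetry of cross derivatives to the absence of cycles of revealed preference. Their cycles follow freely chosen paths, whereas ours must be generated by the algorithm on one fixed data set. The lack of an objective function does not by itself prevent convergence, as Observation 1 shows.

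Section 2 defines the class of algorithms. Section 3 gives the sufficient condition for convergence, which is essentially known. Section 4 contains the converse, and section 5 uses it to characterize FCM. We conclude in section 6. All proofs are in the appendices.

## 2 Weighting Rules

A *rule* is a $C^\infty$ map $w:(0,\infty)^c\to(0,\infty)^c$ that turns squared distances into weights. We write $\partial_k=\partial/\partial d_k$, and $w_i(x,\mathbf p)$ for the value of $w_i$ at $d_k=\|x-p_k\|^2$, $k=1,\dots,c$. The rule defines the iteration $\mathbf p^{(t+1)}=\Phi(\mathbf p^{(t)})$, where

$$\Phi_i(\mathbf p)=\frac1{N_i}\sum_{j=1}^n w_i(x_j,\mathbf p)\,x_j,\qquad N_i=\sum_{j=1}^n w_i(x_j,\mathbf p).\tag{2}$$

A data set may contain repetitions, but must contain at least $c$ distinct points. FCM is the rule $w_i=u_i^m$.

We call a rule *admissible* if it has the following properties.

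- **(W1) Symmetry.** Permuting the distances permutes the weights in the same way.
- **(W2) Scale invariance.** $w(\lambda d)=w(d)$ for $\lambda>0$.
- **(W3) Monotonicity.** $\partial_kw_i\ge0$ for $k\ne i$.
- **(W4) Crispness at a prototype.** As $d_k\to0$, the functions $1-w_k$ and $w_i/d_k$ ($i\ne k$) tend to zero, together with their first and second derivatives with respect to $\log d_1,\dots,\log d_c$. The convergence is uniform while the other distances stay in a compact subset of $(0,\infty)$.
- **(W5) Sharpness at a tie.** With $\mathbf 1=(1,\dots,1)$ and $\bar w=w_1(\mathbf 1)$, the number $\sigma=c\,\partial_2w_1(\mathbf 1)/\bar w$ exceeds 1.

From (W2) we have Euler's relation $\sum_kd_k\partial_kw_i=0$. Together with (W1) it gives

$$\partial_kw_i(\mathbf 1)=-\sigma\bar w\,(\delta_{ik}-1/c).\tag{3}$$

Thus $w_i/w_k\approx(d_k/d_i)^\sigma$ near a tie. Conditions (W4) and (W5) ask that weights fall off faster than inverse squared distances in two extreme situations. In between, a rule is restricted only by (W1)–(W3).

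Euler's relation and (W3) give $\partial_iw_i\le0$, so $w_i\le1$ by (W4). If some distances vanish, we let $w(d)$ be any accumulation point of $w(d')$ as $d'\to d$ through positive vectors. By (W4) this extension is unique and continuous where only one distance vanishes. Every $N_i$ is positive, since some datum differs from all $p_k$ with $k\ne i$.

**Examples.** Let $w_i=g(u_i)$, where $g(u)=u^ag_0(u)$ is increasing, $g_0$ is smooth and positive on $[0,1]$, and $g_0(1)=1$. Then (W1)–(W3) hold. The first two logarithmic derivatives of $u_i$ are $O(u_i(1-u_i))$, so (W4) holds if $a>m-1$. Finally,

$$\sigma=\frac{g'(1/c)}{(m-1)\,c\,g(1/c)}.$$

Hence the following rules are admissible:

$$w_i=u_i^a\qquad(a>m-1),\tag{4}$$

$$w_i=\left(\frac{(1+\lambda)u_i}{1+\lambda u_i}\right)^m\qquad\left(0\le\lambda<\frac c{m-1}\right).\tag{5}$$

Rule (4) chooses the exponent of the prototype update independently of the fuzzifier, as in [12]. It includes FCM for every $m>1$. Rule (5) is an intuitionistic update, in which the hesitation degree obtained from Sugeno's complement is added to $u_i$.

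## 3 Reciprocal Rules and Monotonicity of J

We call a rule *reciprocal* if

$$\partial_kw_i(d)=\partial_iw_k(d)\qquad\text{for all }i,k\text{ and all }d\in(0,\infty)^c.\tag{6}$$

As in [8, 9], the natural candidate for an objective function is the sum of weighted distances

$$J(\mathbf p)=\sum_{j=1}^n\sum_{i=1}^c w_i(x_j,\mathbf p)\,\|x_j-p_i\|^2.$$

We say that $w$ is an *AO rule* if there is a compact set $\mathcal W\subset\mathbb R^c$ such that, for every $d$, the vector $w(d)$ minimizes $\langle v,d\rangle$ over $v\in\mathcal W$. In that case (2) is the alternating minimization of $\sum_j\sum_iv_{i,j}\|x_j-p_i\|^2$, with the weight vector of each datum constrained to $\mathcal W$.

**Theorem 1** *An admissible reciprocal rule is an AO rule. For every data set, $J$ is continuous and*

$$J(\Phi(\mathbf p))\le J(\mathbf p)-\sum_{i=1}^cN_i\|\Phi_i(\mathbf p)-p_i\|^2.\tag{7}$$

*Moreover, $\sum_t\|\mathbf p^{(t+1)}-\mathbf p^{(t)}\|^2<\infty$ for every initialization.*

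The proof is the concavity argument familiar from [14, 15], and we include it for completeness. It shows that the algorithm terminates for every positive threshold. Every accumulation point with pairwise distinct prototypes is then a fixed point, because $\Phi$ is continuous there.

## 4 Non-Reciprocal Rules

A *trap* of a map is a compact set $\mathcal K$ with nonempty interior such that the map is continuous on $\mathcal K$, sends $\mathcal K$ into its interior, and has no fixed point in $\mathcal K$.

An iteration started in a trap stays there, and its step lengths have a positive lower bound. The changes in the weights are bounded below as well, since equal weights at $\mathbf p$ and $\Phi(\mathbf p)$ would make $\Phi(\mathbf p)$ a fixed point. For a sufficiently small threshold, neither of the usual stopping criteria is ever met. A trap remains a trap under continuous perturbations of the map that are uniformly small on $\mathcal K$.

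Our main result is the following.

**Theorem 2** *Let $c\ge3$, let $w$ be admissible but not reciprocal, and let $\mathrm{DIM}\ge2\sigma$. Then there are an integer $n$, a nonempty open set of data sets in $(\mathbb R^{\mathrm{DIM}})^n$, and a set $\mathcal K$ that is a trap of $\Phi$ for each of these data sets.*

The violation of (6) may be arbitrarily small and may occur anywhere. The proof therefore has to remove the restoring forces that would otherwise dominate it.

We pin $c-2$ prototypes with heavy data points and let the other two move. We then use three kinds of data whose first-order effect is determined by (W1)–(W5): remote points, points equidistant from all prototypes, and points close to one prototype. They can be balanced so that the net force on the two free prototypes vanishes, and so does its derivative along the line joining them. One light datum, placed where (6) fails, now produces a rotation. The remaining freedom in the masses makes this rotation attracting.

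Theorems 1 and 2 give a complete description of the convergent admissible rules.

**Theorem 3** *For $c\ge3$ and an admissible rule $w$, the following are equivalent, where data sets of all dimensions are allowed.*

*(a) For every data set and every initialization, $\|\mathbf p^{(t+1)}-\mathbf p^{(t)}\|\to0$.*

*(b) For every data set, $\liminf_t\|\mathbf p^{(t+1)}-\mathbf p^{(t)}\|=0$ for a dense set of initializations.*

*(c) For every data set, some continuous function of $\mathbf p$ decreases strictly under $\Phi$ except at fixed points.*

*(d) $w$ is reciprocal.*

*(e) $w$ is an AO rule.*

In particular, if any descent proof of convergence exists, even one using a different function for each data set, then $J$ already provides one.

Conditions (W4) and (W5) cannot both be omitted.

**Observation 1** *Let $m=2$ and $0<\varepsilon<1/5$. The rule $w_i=1+\varepsilon u_i$ satisfies (W1)–(W3) and is not reciprocal. On every data set and from every initialization, all its prototypes converge to the mean of the data.*

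## 5 A Characterization of FCM

In [9], a similarity $u$ is called dual to a dissimilarity $D$ if $u_iD_i$ does not depend on $i$. Accordingly, we call a rule *dual* if $w_i(d)D(d_i)$ is independent of $i$ for some positive function $D$.

**Theorem 4** *Let $c\ge3$, and let $w$ be an admissible rule with the equivalent properties of Theorem 3.*

*(i) If $w$ is dual, then it is the FCM rule with fuzzifier $m=\sigma/(\sigma-1)$.*

*(ii) If $w_i=g(u_i)$, with $u_i$ given by (1) and $g$ smooth on $(0,1)$, then $g(u)=u^m$.*

Part (i) completes the axiomatic derivation in [9] without postulating an objective function. Among admissible rules, duality and termination yield both the memberships (1) and the exponent $m$ in the prototype update. Duality is needed here, since the average of two FCM rules with different fuzzifiers is also admissible and reciprocal.

By part (ii) and Theorem 2, rule (4) has traps whenever $a\ne m$, and rule (5) has traps whenever $\lambda>0$.

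Arbitrarily small changes to FCM can also destroy its convergence. Let $\phi\not\equiv0$ be smooth, symmetric and scale-invariant, and let it vanish when $\max_id_i/\min_id_i$ is large. Then $w_i=u_i^m+\varepsilon\phi$ is admissible for small $\varepsilon\ne0$, because FCM satisfies (W3) strictly. It is not reciprocal, since $\partial_1\phi=\dots=\partial_c\phi$ and Euler's relation would make $\phi$ constant.

The most direct use of the memberships in [9] is to take $m=2$ and weight the mean by $u_i$ itself. This rule has $\sigma=1$ and lies just outside our class. The construction can be adapted to it.

**Theorem 5** *Let $c=3$, $m=2$ and $w_i=u_i$. There is a data set in the plane, consisting of six distinct points with multiplicities, such that $\Phi$ has a trap for this data set and for all data sets sufficiently close to it.*

## 6 Conclusion

For admissible rules with at least three clusters, we have shown the following.

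- Termination on all data sets is equivalent to the existence of an objective function, and both are decided by the symmetry (6).
- Every violation of (6) causes an oscillation that persists under small changes of the data and the initialization.
- FCM is the only dual rule that always terminates.

The converse is not proved here for $c=2$, for general rules with $\sigma\le1$, or in dimensions below $2\sigma$. Our data sets are constructed for the purpose, and the oscillations may be small. The results rule out general convergence guarantees, but they do not say how often failure occurs in applications.

## A Proofs

**Proof of Theorem 1:** Put $f(d)=\langle w(d),d\rangle$. By (6) and Euler's relation,

$$\partial_kf=w_k+\sum_id_i\partial_iw_k=w_k.$$

The matrix $(d_id_k\partial_kw_i)$ is symmetric and has zero row sums. Hence (W3) gives

$$\sum_{i,k}z_iz_k\,\partial_i\partial_kf=-\sum_{i<k}d_id_k\,\partial_kw_i\left(\frac{z_i}{d_i}-\frac{z_k}{d_k}\right)^2\le0.$$

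So $f$ is concave, and for positive $d,d'$,

$$f(d')\le f(d)+\langle w(d),d'-d\rangle=\langle w(d),d'\rangle.\tag{8}$$

Letting $d_k\to0$ gives $0\le f(d')\le\min_kd'_k$. Thus $f$ is continuous on $[0,\infty)^c$, and (8) extends to this set by taking limits. Therefore $w$ is an AO rule, with $\mathcal W$ the closure of its range, and $J$ is continuous.

Applying (8) to every datum gives

$$J(\Phi(\mathbf p))\le\sum_{i,j}w_i(x_j,\mathbf p)\|x_j-\Phi_i(\mathbf p)\|^2.$$

Since $\Phi_i(\mathbf p)$ is a weighted mean, the right side equals that of (7).

It remains to bound $N_i$ from below. After one step the prototypes lie in the convex hull of the data, whose diameter we call $\Delta$. Choose $c$ data points at mutual distances at least $2\delta>0$. For each $i$, one of them has distance at least $\delta$ from every $p_k$ with $k\ne i$. Monotonicity gives $N_i\ge w_1(\Delta^2,\delta^2,\dots,\delta^2)>0$. Summing (7) over the iterations finishes the proof. ■

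For the *proofs of Theorems 2 and 5* see appendix B.

**Proof of Theorem 3:** By Theorem 1, (d) implies (a), (c) and (e). Clearly (a) implies (b).

If (d) fails, Theorem 2 provides a trap. Its interior contradicts (b). It also contradicts (c), because a function as in (c) would attain its minimum over the trap at a fixed point.

Finally, assume (e) and put $f(d)=\langle w(d),d\rangle$. The smooth function $d'\mapsto\langle w(d),d'\rangle-f(d')$ is nonnegative and vanishes at $d'=d$. Hence $w=\nabla f$, which gives (d). ■

**Proof of Observation 1:** For $k\ne i$ we have $\partial_kw_i=\varepsilon u_iu_k/d_k$, which is positive and not symmetric. Properties (W1) and (W2) are clear.

Move the mean of the data to the origin and let $P=\max_k\|p_k\|$. For a datum $x$, let $r_-$ and $r_+$ be its smallest and largest distances to the prototypes. Put $\eta=1-r_-^2/r_+^2$, or $\eta=1$ if $r_+=0$. Every membership is at least $(1-\eta)/c$, so $|u_i-1/c|\le\eta$. Moreover,

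$$\eta\|x\|\le\eta r_++P\le2(r_+-r_-)+P\le5P.$$

Since $\sum_jw_ix_j=\varepsilon\sum_j(u_i-1/c)x_j$ and $N_i\ge n$, we obtain $\|\Phi_i(\mathbf p)\|\le5\varepsilon P$. ■

**Proof of Theorem 4:** (i) By duality and (W2), $w_i/w_k=\psi(d_k/d_i)$ for one smooth positive function $\psi$. Comparing three indices gives $\psi(ab)=\psi(a)\psi(b)$. Thus $\psi$ is a power, and its exponent is $\sigma$ by (3).

Put $E=\sum_kd_k^{1-\sigma}$ and $f=\langle w,d\rangle$. Then $w_i=fd_i^{-\sigma}/E$. Reciprocity gives $w=\nabla f$, so $\nabla\log f=\nabla\log E/(1-\sigma)$. Hence $f=CE^{-1/(\sigma-1)}$ and $w_i=Cu_i^m$ with $m=\sigma/(\sigma-1)$. By (W4), $C=1$.

(ii) For $k\ne i$,

$$\partial_kw_i=\frac{g'(u_i)\,u_iu_k}{(m-1)d_k}.$$

So (6) says $g'(u_i)d_i=g'(u_k)d_k$, or equivalently $g'(u_i)u_i^{1-m}=g'(u_k)u_k^{1-m}$. Since $c\ge3$, any two positive numbers with sum below 1 occur as $u_i,u_k$. Thus $g'(u)u^{1-m}$ is constant on $(0,1)$. By (W4), $g(0+)=0$ and $g(1-)=1$, so $g(u)=u^m$. ■

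## B Proofs Concerning Traps

In this appendix $w$ is either admissible or the rule of Theorem 5. In both cases (3) holds. Also, as $d_k\to0$, we have $w_k\to1$ and $w_i=O(d_k)$ for $i\ne k$, locally uniformly in the other distances. Consequently $w(x,\mathbf p)$ is continuous wherever the prototypes are pairwise distinct. We write $e_1,\dots,e_{\mathrm{DIM}}$ for the standard basis and put $\gamma=2\sigma/c$.

We first work with two free prototypes. Fix $p_k=y_k$ for $k\ge3$. Given finitely many points $x_j$ with masses $\mu_j\ge0$, and a real number $b$, define the *reduced map* by

$$\Psi_i(p_1,p_2)=\frac1{N_i}\left[\sum_j\mu_jw_i(x_j,\mathbf p)x_j+\left(2\sigma\Big\langle p_i-\frac{p_1+p_2}c,e_1\Big\rangle+b\right)e_1\right]\tag{9}$$

for $i=1,2$, where now $N_i=1+\sum_j\mu_jw_i(x_j,\mathbf p)$. The additional terms represent two remote data points. They come from the same linearization that governs the stability of coincident FCM prototypes [16].

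**Lemma 1** *Suppose that $\Psi$ has a trap on which $p_1,p_2,y_3,\dots,y_c$ are pairwise distinct. Then $\Phi$ has a trap for a data set consisting of the $x_j$, the $y_k$ and two further points, with suitable multiplicities. The same set is a trap for all nearby data sets.*

**Proof of Lemma 1:** Let $\mathcal K_0$ be the trap of $\Psi$. Add the points $(\pm R+b')e_1$, each with mass $1/(2\bar w)$, where $b'=b+\gamma\sum_{k\ge3}\langle y_k,e_1\rangle$. For these points,

$$d_k/R^2=1\pm2\big(b'-\langle p_k,e_1\rangle\big)/R+O(R^{-2}).$$

With $\bar p=\frac1c\sum_kp_k$, (W2) and (3) give

$$w_i/\bar w=1\pm2\sigma\langle p_i-\bar p,e_1\rangle/R+O(R^{-2}).$$

As $R\to\infty$, their total weight tends to 1 and their weighted sum tends to $(b'+2\sigma\langle p_i-\bar p,e_1\rangle)e_1$, uniformly on $\mathcal K_0$. These are the additional terms in (9). Fix $R$ so large that $\mathcal K_0$ remains a trap when the two points replace those terms.

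Next put mass $\delta^{-3/2}$ at each $y_k$, let all prototypes move, and set

$$\mathcal K=\mathcal K_0\times\prod_{k\ge3}\{p_k:\|p_k-y_k\|\le\delta\}.$$

On $\mathcal K$, the mass at $y_k$ contributes weight $\delta^{-3/2}O(\delta^2)=O(\delta^{1/2})$ to every prototype other than $p_k$. As $\delta\to0$, the first two components of $\Phi$ therefore converge uniformly to the map just constructed.

For small $\delta$, the prototype $p_k$ receives weight at least $\delta^{-3/2}/2$ from $y_k$, and bounded total weight from the other points. Hence $\|\Phi_k(\mathbf p)-y_k\|=O(\delta^{3/2})<\delta$. So $\mathcal K$ is a trap for small $\delta$.

The prototypes are pairwise distinct on $\mathcal K$. Thus $\Phi$ depends continuously on the masses and positions of the data, uniformly on $\mathcal K$. We may take the masses rational and clear denominators, which turns them into multiplicities. The same continuity proves the last assertion. ■

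Let $Q$ be a homogeneous quadratic vector field on $\mathbb R^2$, and let $\ell=\operatorname{div}Q$. We call $Q$ *regular* if the linear form $\ell$ is nonzero and $\ell(Q(z))\ne0$ for $0\ne z\in\ker\ell$. Regularity is an open condition.

**Lemma 2** *Let $Q$ be regular, and prescribe one of the sign patterns $A_{12}>0>A_{21}$ and $A_{12}<0<A_{21}$. There are a matrix $A$ with this pattern and a compact annulus $\mathcal A$ with smooth boundary such that $Y(\zeta)=A\zeta+Q(\zeta)$ has no zero in $\mathcal A$ and points strictly inward along its boundary.*

**Proof of Lemma 2:** We use the Hopf normal form [7, section 3.4]. Consider

$$\dot x=\nu x-\omega y+\varphi(x,y),\qquad\dot y=\omega x+\nu y+\psi(x,y),\tag{10}$$

where $\omega\ne0$ and $\varphi,\psi$ are homogeneous quadratics. For small $\nu$, a near-identity change of coordinates depending smoothly on $\nu$ brings (10) to the polar form

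$$\dot\rho=\nu\rho+(L+O(\nu))\rho^3+O(\rho^4),$$

with angular velocity $\omega+O(\rho^2)$. By formula (3.4.11) of [7],

$$16\omega L=\varphi_{xy}\Delta\varphi-\psi_{xy}\Delta\psi-\varphi_{xx}\psi_{xx}+\varphi_{yy}\psi_{yy},$$

where $\Delta$ is the Laplacian. The right side equals

$$(\varphi_{xy}+\psi_{yy})\Delta\varphi-(\varphi_{xx}+\psi_{xy})\Delta\psi.$$

Choose linear coordinates with $x=\ell$, and let $\varphi,\psi$ be the components of $Q$ in them. Divergence is invariant under linear changes of coordinates, so $\varphi_x+\psi_y=x$. Therefore $16\omega L=-\Delta\psi$. Regularity means $\varphi(0,1)\ne0$.

Replacing the coordinate $y$ by $y+\alpha x$ changes $\Delta\psi$ into

$$2(\psi+\alpha\varphi)(1,-\alpha)+2(\psi+\alpha\varphi)(0,1).$$

This is a cubic in $\alpha$ with leading coefficient $2\varphi(0,1)$, so it takes both signs. For either $\omega=1$ or $\omega=-1$ we can thus choose the coordinates so that (10) has $L<0$. For small $\nu>0$, the annulus

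$$\frac{\nu}{2|L|}\le\rho^2\le\frac{2\nu}{|L|}$$

has the required properties.

Let $A$ be the linear part of (10), written in the original coordinates. Its eigenvalues are not real, so $A_{12}A_{21}<0$. The sign of $A_{21}$ is the sense of rotation. Since shears preserve orientation, the two choices of $\omega$ give the two patterns. ■

From now on we use the coordinates

$$p_1=-(1+\xi_1)e_1+\theta_1,\qquad p_2=(1+\xi_2)e_1+\theta_2,\qquad\theta_i\perp e_1.$$

The reduced map becomes

$$\xi_i'=\xi_i+\frac{V_i}{N_i},\qquad\theta_i'=\Theta_i=\frac1{N_i}\sum_j\mu_jw_i(x_j,\mathbf p)\,x_j^\perp,\tag{11}$$

where $x^\perp$ is the component of $x$ orthogonal to $e_1$. The force $V=(V_1,V_2)$ is additive in the data. A unit mass at $x$ contributes

$$\big(-w_1\cdot(1+\xi_1+\langle x,e_1\rangle),\ -w_2\cdot(1+\xi_2-\langle x,e_1\rangle)\big).\tag{12}$$

The remote terms contribute

$$2\sigma-1+\big((c-1)\gamma-1\big)\xi_1+\gamma\xi_2-b\tag{13}$$

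to $V_1$. Their contribution to $V_2$ is obtained by exchanging $\xi_1,\xi_2$ and changing the sign of $b$.

The next lemma unfolds a double zero eigenvalue of the force, in the spirit of the Bogdanov–Takens bifurcation [7, section 7.3]. Its parameter $\lambda$ will consist of $b$ and some masses or positions. By the *affine part* of a force we mean its Taylor polynomial of degree one in $\xi$, taken at $\xi=0$, $\theta=0$.

**Lemma 3** *Let $V$, $\Theta$ and $N=\operatorname{diag}(N_1,N_2)$ be smooth in $(\xi,\theta,\lambda)$ near $(0,0,\lambda^0)$, and let $N^0=N(0,0,\lambda^0)$ be positive definite. Let $j(\lambda)$ be the affine part of $V$, and let $\Lambda$ be a convex cone of parameter directions. Assume:*

*(i) At $\lambda^0$, $V$ is even and $\Theta$ is odd in $\theta$, and $T=D_\theta\Theta(0,0,\lambda^0)$ has norm less than 1.*

*(ii) $V(\xi,0,\lambda^0)=Q(\xi)+O(\|\xi\|^3)$, where $(N^0)^{-1}Q$ is regular.*

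*(iii) $Dj(\lambda^0)\Lambda$ contains all constant maps, and all linear maps having one fixed sign pattern of Lemma 2.*

*Then (11) has traps arbitrarily close to $(\xi,\theta)=(0,0)$, for parameters in $\lambda^0+\Lambda$ arbitrarily close to $\lambda^0$.*

**Proof of Lemma 3:** Apply Lemma 2 to $(N^0)^{-1}Q$, with the pattern in (iii), to obtain $A$, $Y$ and $\mathcal A$. The matrix $N^0A$ has the same pattern. Choose $\lambda^1\in\Lambda$ such that $Dj(\lambda^0)\lambda^1$ is the linear map $N^0A$. With $\lambda^2\in\Lambda$ still to be chosen, substitute

$$\lambda=\lambda^0+\varepsilon\lambda^1+\varepsilon^2\lambda^2,\qquad\xi=\varepsilon\zeta,\qquad\theta=\varepsilon\vartheta.$$

At $(0,0,\lambda^0)$, the quantities $V$, $D_\xi V$, $D_\theta V$, $D_\xi D_\theta V$, $D_\lambda V\lambda^1$, $\Theta$ and $D_\xi\Theta$ all vanish. Taylor's formula therefore gives, uniformly on bounded sets,

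$$\zeta'=\zeta+\varepsilon\Big[Y(\zeta)+(N^0)^{-1}\big(Z(\vartheta)+D_\lambda V\lambda^2\big)+O(\varepsilon)\Big],$$

$$\vartheta'=T\vartheta+D_\lambda\Theta\,\lambda^1+O(\varepsilon),$$

where

$$Z(\vartheta)=\tfrac12D_\theta^2V(\vartheta,\vartheta)+D_\lambda D_\theta V(\lambda^1,\vartheta)+\tfrac12D_\lambda^2V(\lambda^1,\lambda^1).$$

Put $\vartheta^*=(I-T)^{-1}D_\lambda\Theta\,\lambda^1$. By (iii) we can choose $\lambda^2$ so that $D_\lambda V\lambda^2=-Z(\vartheta^*)$.

Consider the set $\mathcal A\times\{\|\vartheta-\vartheta^*\|\le\delta\}$. If we take first $\delta$ and then $\varepsilon$ small, the square bracket is uniformly as close to $Y(\zeta)$ as we wish. In particular it does not vanish, so there is no fixed point.

In a fixed collar of $\partial\mathcal A$, the step strictly increases the inward signed distance to the boundary. Outside the collar it is too short to reach the boundary. Thus $\zeta'$ lies in the interior of $\mathcal A$. Finally, $\|\vartheta'-\vartheta^*\|\le\|T\|\delta+O(\varepsilon)<\delta$. So this set is a trap. ■

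Our construction can detect a failure of (6) only at certain distance vectors. The last lemma shows that these suffice.

**Lemma 4** *If $w$ is not reciprocal, then after renumbering there is a vector $d^*$ with pairwise distinct entries in $(0,4)$ such that $d_1^*+d_2^*=4$ and $\partial_2w_1(d^*)\ne\partial_1w_2(d^*)$.*

**Proof of Lemma 4:** For $i\ne k$, let $\kappa_{ik}=\partial_kw_i-\partial_iw_k$. Let $O_{ik}$ be the open set on which $d_l<d_i+d_k$ for all $l$. Suppose that every $\kappa_{ik}$ vanishes on $O_{ik}$.

Fix $d$ and $i\ne k$. Consider the path $d_l(s)=\min(d_l,s)$, for $s$ from $\max(d_i,d_k)$ to $\max_ld_l$. It starts in $O_{ik}$, ends at $d$, and leaves coordinates $i$ and $k$ fixed. While coordinate $l$ is moving, it is a largest coordinate, so the path lies in $O_{il}\cap O_{kl}$. There

$$\partial_l\kappa_{ik}=\partial_k\kappa_{il}-\partial_i\kappa_{kl}=0.$$

Thus $\kappa_{ik}$ is constant along the path, and $\kappa_{ik}(d)=0$. This would make $w$ reciprocal.

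Hence some $\kappa_{ik}$ is nonzero on an open subset of $O_{ik}$. Choose a point of this subset with distinct entries, then renumber and rescale. ■

**Proof of Theorem 2:** We verify the assumptions of Lemma 3 and then apply Lemma 1.

*Step 1: The pinned prototypes.* Take $d^*$ from Lemma 4. On the unit circle of the plane spanned by $e_1,e_2$, choose $x^*$ with

$$\|x^*+e_1\|^2=d_1^*,\qquad\|x^*-e_1\|^2=d_2^*.$$

On the same circle choose $y_k$ with $\|x^*-y_k\|^2=d_k^*$ for $k\ge3$. The points $-e_1,e_1,y_3,\dots,y_c,x^*$ are pairwise distinct.

By (12), the affine part of the force of a unit mass at $x^*$ has off-diagonal entries

$$\frac{\partial V_1}{\partial\xi_2}=-\tfrac12d_1^*d_2^*\,\partial_2w_1(d^*),\qquad\frac{\partial V_2}{\partial\xi_1}=-\tfrac12d_1^*d_2^*\,\partial_1w_2(d^*).$$

They differ. So this affine part lies outside the five-dimensional space $\mathcal S$ of affine maps of $\mathbb R^2$ with symmetric linear part. We give $x^*$ mass zero until Step 6.

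*Step 2: Tied data.* Let $q=\mathrm{DIM}-2$, so that $q\ge2\sigma-2>0$. For $0<h<1$, let $B_h$ consist of the $2q$ points $\pm ze_l$, $3\le l\le\mathrm{DIM}$, where $1+z^2=1/h$. They have equal masses with total $1/\bar w$. At $\theta=0$, each of them has

$$h\,d=\big(1+h(2\xi_1+\xi_1^2),\ 1+h(2\xi_2+\xi_2^2),\ 1,\dots,1\big).$$

By (3) there is a quadratic form $H$, depending only on the rule, such that

$$\frac{w_1(1+s_1,1+s_2,1,\dots,1)}{\bar w}=1+\frac\gamma2\big(s_2-(c-1)s_1\big)+H(s)+O(\|s\|^3).$$

Thus $B_h$ contributes

$$-1-\xi_1+h\gamma\big((c-1)\xi_1-\xi_2\big)+hP(\xi)-4h^2H(\xi)+O(\|\xi\|^3)\tag{14}$$

to $V_1$, where

$$P(\xi)=\gamma\left(\tfrac32(c-1)\xi_1^2-\xi_1\xi_2-\tfrac12\xi_2^2\right).$$

Its contribution to $V_2$ is obtained by exchanging $\xi_1$ and $\xi_2$.

By (W5), $h_0=1/(2\sigma-1)$ lies in $(0,1)$. We use the groups $B_{h_+}$ and $B_{h_-}$, where $h_\pm=h_0\pm\tau\in(0,1)$ and $\tau>0$. Their masses are multiplied by parameters $C_+$ and $C_-$.

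*Step 3: Data near the free prototypes.* Place total mass $S_1$ equally on the two points $-e_1\pm re_3$, and total mass $S_2$ equally on $e_1\pm re_3$. At $\theta=0$, the first pair contributes $(-\xi_1w_1,\,-(2+\xi_2)w_2)$ per unit mass, evaluated at

$$d_1=r^2+\xi_1^2,\qquad d_2=r^2+(2+\xi_2)^2,\qquad d_k=r^2+\|e_1+y_k\|^2.$$

Its linear part is diagonal, so its affine part lies in $\mathcal S$ for every $r>0$.

At $\xi=0$, (W4) gives $w_1\to1$ as $r\to0$. It also shows that

$$\partial_2w_1,\quad r^2\partial_1w_1,\quad w_2,\quad\partial_1w_2,\quad\partial_2w_2,\quad\partial_2^2w_2\tag{15}$$

all tend to zero. Hence the Taylor polynomial of degree two of this contribution tends to $(-\xi_1,0)$. For the second pair, the affine part lies in $\mathcal S$ and the limit is $(0,-\xi_2)$.

*Step 4: Balancing.* First replace the contributions of Step 3 by their limits, and take

$$b=0,\qquad C_+=C_-=\frac{2\sigma-1}2,\qquad S_1=S_2=(c-2)\gamma.\tag{16}$$

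These masses are positive because $c\ge3$. We have $\sum C_\pm=2\sigma-1$ and $\sum C_\pm h_\pm=1$. By (13) and (14), the constant term of $V_1$ and its coefficient of $\xi_2$ vanish. Since $2\sigma=c\gamma$, its coefficient of $\xi_1$ is

$$(c-1)\gamma-1-(2\sigma-1)+(c-1)\gamma-(c-2)\gamma=0.$$

The same holds for $V_2$. At the origin, $N_1=N_2=2(c-1)\gamma$.

The quadratic part of $V$ is given by $Q_1=P-4\chi H$ and $Q_2(\xi_1,\xi_2)=Q_1(\xi_2,\xi_1)$, where

$$\chi=\sum C_\pm h_\pm^2=h_0+\tau^2/h_0.$$

Therefore, with constants $\alpha_1,\alpha_2$ depending only on $H$,

$$\operatorname{div}Q=\big((3c-4)\gamma-\alpha_1\chi\big)(\xi_1+\xi_2),$$

$$Q_1(1,-1)=Q_2(1,-1)=\tfrac12(3c-2)\gamma-\alpha_2\chi.$$

Each of these expressions vanishes for at most one value of $\chi$. Fix $\tau$ so that neither vanishes. Then $Q$ is regular.

The affine parts multiplying $b,S_1,S_2,C_+,C_-$ form a basis of $\mathcal S$. Indeed, the first three are $(-1,1)$, $(-\xi_1,0)$ and $(0,-\xi_2)$. Modulo these, the last two are $-(1,1)-h_\pm\gamma(\xi_2,\xi_1)$.

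Now return to small $r>0$. All affine parts still lie in $\mathcal S$, and these five still form a basis. So there are values of the five parameters for which the affine part of $V$ vanishes exactly, and they tend to (16) as $r\to0$. For small $r$ the masses are positive and $(N^0)^{-1}Q$ is regular. This proves (ii) of Lemma 3.

*Step 5: The other directions.* The data of Steps 2 and 3 are invariant under $x^\perp\mapsto-x^\perp$. They have no $e_2$-component, so this reflection preserves their distances to the $y_k$. Hence $V$ is even and $\Theta$ is odd in $\theta$.

Consider a pair of points $ae_1\pm ze_l$ with total mass $\mu$. At $\theta=0$, the derivative of its contribution to $N_i\Theta_i$ is

$$-2\mu z^2\sum_{k=1}^2\partial_kw_i\,\langle\theta_k,e_l\rangle\,e_l.$$

For the pairs of Step 3 this tends to zero by (15). For the tied data we use

$$\partial_kw_i(\mathbf 1/h)=h\,\partial_kw_i(\mathbf 1),\qquad hz^2=1-h,\qquad\sum C_\pm(1-h_\pm)=2\sigma-2.$$

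As $r\to0$, the operator $T$ therefore tends to an operator that is zero on the $e_2$-components. On each pair of $e_l$-components, $l\ge3$, the limit acts by

$$\frac{\sigma-1}{(c-1)q}\begin{pmatrix}c-1&-1\\-1&c-1\end{pmatrix}.$$

Its norm is

$$\frac{c(\sigma-1)}{(c-1)q}\le\frac c{2(c-1)}\le\frac34.$$

Fix $r$ small enough for both (i) and (ii) to hold.

*Step 6: Conclusion.* Let $\lambda=(b,S_1,S_2,C_+,C_-,\mu^*)$, where $\mu^*$ is the mass at $x^*$. Let $\lambda^0$ consist of the values from Step 4 and $\mu^*=0$. Let $\Lambda$ be the half-space of directions with nonnegative last coordinate. No datum coincides with a prototype at $(\xi,\theta)=(0,0)$, so the reduced map is smooth there.

By Steps 1 and 4, $Dj(\lambda^0)\Lambda$ is a closed half-space bounded by $\mathcal S$. It consists of all affine maps whose linear part $B$ satisfies $B_{12}\ge B_{21}$, or of all those with $B_{12}\le B_{21}$. This proves (iii).

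Lemma 3 gives a trap of the reduced map, with nonnegative masses and pairwise distinct prototypes. Lemma 1 completes the proof. ■

**Proof of Theorem 5:** Here $\sigma=1$, $\bar w=1/3$ and $\gamma=2/3$. The formula

$$u_1=\frac{d_2d_3}{d_1d_2+d_1d_3+d_2d_3}$$

and its permutations show that the rule is smooth even where one distance vanishes.

Take $y_3=e_2$. Place mass $3C$ at the origin, mass $S_1$ at $-(1+\rho_1)e_1$, and mass $S_2$ at $(1+\rho_2)e_1$. Let

$$\lambda=(b,C,S_1,S_2,\rho_1,\rho_2),\qquad\lambda^0=\left(0,1,\tfrac23,\tfrac23,0,0\right),\qquad\Lambda=\mathbb R^6.$$

These data lie on the first axis. Hence $\Theta=0$ and $V$ is even in $\theta$, which gives (i) of Lemma 3.

At $\lambda^0$ and $\theta=0$, the contributions to $V_1$ through order two are as follows.

| Source | Contribution |
|---|---|
| remote terms | $1+\frac13\xi_1+\frac23\xi_2$ |
| origin | $-1+\frac13\xi_1-\frac23\xi_2+\frac29\xi_1^2-\frac29\xi_1\xi_2+\frac59\xi_2^2$ |
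| $-e_1$ | $-\frac23\xi_1$ |
| $e_1$ | $-\frac13\xi_2^2$ |

The second row is the expansion of

$$\frac{-3(1+\xi_1)^{-1}}{(1+\xi_1)^{-2}+(1+\xi_2)^{-2}+1}.$$

Exchanging the indices gives $V_2$. Thus the affine part vanishes, and

$$Q_1=Q_2=\tfrac29(\xi_1^2-\xi_1\xi_2+\xi_2^2).$$

We have $\operatorname{div}Q=\frac29(\xi_1+\xi_2)$, $Q(1,-1)=(\frac23,\frac23)$ and $N^0=\frac83I$. This proves (ii).

Up to nonzero factors, the derivatives of the affine part with respect to $b,S_1,S_2,\rho_1,\rho_2$ are

$$(-1,1),\quad(\xi_1,0),\quad(0,\xi_2),\quad(1,\xi_1),\quad(\xi_2,1).$$

For example, a unit mass at $-(1+\rho_1)e_1$ contributes $\big(\rho_1-\xi_1,\,-\frac12(\xi_1-\rho_1)^2\big)$ through order two in $(\xi,\rho_1)$, which gives the fourth vector.

Modulo the second and third vectors, the derivative with respect to $C$ is $-(1,1)-\frac23(\xi_2,\xi_1)$. Adding the fourth and fifth vectors gives $\frac13(\xi_2,\xi_1)$. The span therefore contains $(1,1)$, hence all constants, and hence each off-diagonal term separately. So $Dj(\lambda^0)$ is onto, and (iii) holds.

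Lemmas 3 and 1 now give a trap. The six points are the three points above, $y_3$, and the two remote points. ■
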